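# A Short Proof of the Regret Bounds for Safe Bayesian Optimization with Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the task of maximizing an unknown function $f$ over actions $(s,x)$ when every query must keep a second unknown function $g$ below a threshold, and $g$ increases with $s$. Losalka and Scarlett (2024) bounded the cumulative regret of their M-SafeOpt algorithm for this task by a nested case analysis, with separate arguments for its variants. We derive their three theorems from one short lemma: the optimal value and the value of the queried action are both close to the best safe lower confidence bound. The rates, and the generality in kernels, domains and confidence parameters, are unchanged. The main theorem depends on two conventions that the original proof leaves implicit. We state both, and show by example that the theorem is false if either is dropped.

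## 1 INTRODUCTION

In safe Bayesian optimization, a learner may only query actions that it has already certified as safe. Enlarging the certified region takes queries that may be far from optimal, so most guarantees in this area concern the final recommendation (Sui et al., 2015). Cumulative regret is the more relevant measure when each query has a cost of its own, as it does for the patients in a dose-finding trial.

Losalka and Scarlett (2024) obtained cumulative regret bounds when the safety function grows at a known minimum rate in one coordinate. The proof of their main theorem compares the queried action directly with the optimal one. It branches on whether the optimum is certified, on which elimination test the queried point survived, and on whether that point is an expander or a maximizer. Two three-term decompositions of the regret are used, and the remaining variants are analyzed separately.

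In this work, we compare both actions with a number that the algorithm already computes, namely the best lower confidence bound $\tau$ among certified actions. The argument has the shape

$$\text{optimal value}\ \le\ \tau+\varepsilon_t\ \le\ \text{queried value}+2\varepsilon_t,$$

where $\varepsilon_t$ is a multiple of the largest acquisition value in round $t$. The same width estimate gives both inequalities, and it applies to all three variants.

**Related Work:** Passing through the best lower bound is a standard device in action elimination (Even-Dar et al., 2006). Contal et al. (2013, Lemma 6) used it to bound the regret of uncertainty sampling for Gaussian processes without constraints. In safe linear bandits, Pacchiano et al. (2021) offset a pessimistic constraint by enlarging the reward bonus, and Hutchinson et al. (2023) eliminate directions while playing safe multiples of them.

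The closest work is that of Losalka and Scarlett (2024), to whom the algorithm and the regret rates are due. We know of no other proof of their theorems. We reuse, and reprove, their estimate of how far the safe boundary can still move, which builds on Losalka and Scarlett (2023). The final summation is that of Srinivas et al. (2012).

**Contributions:**

1. We give a short proof of the main regret bound for M-SafeOpt that invokes no external lemma. For a general objective, the per-round constant drops from $8+6L_f/L'_g$ to $4+4L_f/L'_g$.
2. We obtain the other two theorems of Losalka and Scarlett (2024), and their refined bounds, from the same argument in a few lines.
3. We identify two conventions that the main theorem needs, and give an instance with linear regret when either is omitted. These examples are not part of the proof.

## 2 PROBLEM STATEMENT

Let $\mathcal D=[0,1]\times\mathcal{D_X}$ with $\mathcal{D_X}\subset\mathbb R^d$ compact, and let $f,g:\mathcal D\to\mathbb R$ be unknown. In round $t$, the learner picks $z_t=(s_t,x_t)$ and receives noisy values of $f(z_t)$ and $g(z_t)$. An action $z$ is *safe* if $g(z)\le h$.

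**Goal:** Write $F(x)=\max\{f(s,x):g(s,x)\le h\}$, and fix $x_*$ with $F(x_*)=f_*:=\max_xF(x)$. The three performance measures are

$$R_T=\sum_{t=1}^T\big(f_*-f(z_t)\big),\qquad R'_T=\sum_{t=1}^T\big(F(x_t)-f(z_t)\big),\qquad R^{\mathcal X}_T=\sum_{t=1}^T\max_x\big(F(x)-f(\hat s^{(x)}_t,x)\big),$$

where $\hat s^{(x)}_t$ is the learner's current guess of the best safe $s$ for $x$.

**Assumptions:** The functions $f,g$ lie in reproducing kernel Hilbert spaces with kernels satisfying $k_f(z,z),k_g(z,z)\le1$. Every action $(0,x)$ is safe. There are known $L_f,L'_g>0$ such that, for all $x$ and $s'<s$,

$$f(s,x)-f(s',x)\le L_f(s-s'),\qquad g(s,x)-g(s',x)\ge L'_g(s-s').\tag{1}$$

We set $\rho=L_f/L'_g$. Norm bounds and noise assumptions enter only through the validity of the confidence bounds (Section 4).

## 3 THE ALGORITHM

**Gaussian Process Model:** For a kernel $k$, a parameter $\lambda>0$ and observations $\mathbf y_t$, let

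$$\mu_t(z)=\mathbf k_t(z)^\top(K_t+\lambda I)^{-1}\mathbf y_t,\qquad \sigma_t^2(z)=k(z,z)-\mathbf k_t(z)^\top(K_t+\lambda I)^{-1}\mathbf k_t(z),$$

where $\mathbf k_t(z)=[k(z_i,z)]_{i\le t}$ and $K_t=[k(z_i,z_j)]_{i,j\le t}$. One model is kept for $f$ and one for $g$. We suppress the round index where possible, and write the upper and lower confidence bounds of round $t$ as

$$u,\ l=\mu^f_{t-1}\pm\beta^f_t\sigma^f_{t-1},\qquad u^g,\ l^g=\mu^g_{t-1}\pm\beta^g_t\sigma^g_{t-1}.$$

As in the original description, the maxima below are taken to exist and $u^g$ is taken to be continuous in $s$.

**Algorithm Design:** Initially every $x$ is *active*. Round $t$ of M-SafeOpt proceeds as follows.

1. Form $S_t=\{z:u^g(z)\le h\}\cup(\{0\}\times\mathcal{D_X})$. For each $x$, the *boundary action* is $b_x=(s^{(x)}_t,x)$, where $s^{(x)}_t=\max\{s:(s,x)\in S_t\}$. By continuity,
$$u^g(b_x)\ge h\quad\text{whenever }s^{(x)}_t<1.\tag{2}$$
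2. Compute the possible gain from expansion, $e_x=L_f|\underline s^{(x)}_t-s^{(x)}_t|$, where
$$\underline s^{(x)}_t=\max\big\{s\in[0,1]:l^g(b_x)+L'_g|s-s^{(x)}_t|\le h\big\}.\tag{3}$$
3. Compute an action $m_x=(\hat s^{(x)}_t,x)$ and a threshold $\tau_x$ as specified below. Call $x$ *promising* if
$$u(b_x)+e_x>\tau_x.\tag{4}$$
Then apply the elimination rule below. An eliminated $x$ is never active again.
4. Form $G_t=\{b_x:x\text{ active and promising}\}$ and $M_t=\{m_x:x\text{ active}\}$. We call the members of $G_t\cup M_t$ *candidates*.
5. Query a candidate $z_t$ that maximizes $\mathtt{acq}_t$. This function equals $\max\{\beta^f_t\sigma^f_{t-1},\beta^g_t\sigma^g_{t-1}\}$ on $G_t$, and $\beta^f_t\sigma^f_{t-1}$ on $M_t\setminus G_t$.

Let $\bar S_t=\{(s,x)\in\mathcal D:s\le s^{(x)}_t\}$ be the region on or below the boundary.

**Case 1: Global maximization.** Here $\hat s^{(x)}_t$ maximizes $u(s,x)$ over $s\le s^{(x)}_t$, and $\tau_x=\tau:=\max_{\bar S_t}l$. An $x$ is eliminated if it is not promising and $u(m_x)<\tau$.

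**Case 2: Maximization for each $x$.** Here $m_x$ is as in Case 1, and $\tau_x=\max_{s\le s^{(x)}_t}l(s,x)$. Nothing is eliminated.

**Case 3: Global maximization with $f$ non-decreasing in $s$.** Here $m_x=b_x$ and $\tau_x=\tau:=\max_{S_t}l$. An $x$ is eliminated if it is not promising, so $M_t=G_t$.

In all three cases, the definitions show that every active $x$ satisfies

$$u(b_x)\le u(m_x),\qquad l(m_x)\le\tau_x,\qquad\text{and}\qquad \tau_x\le u(m_x)\ \text{ if $x$ is not promising}.\tag{5}$$

**Conventions:** Read literally, the original main theorem fails for two reasons (Appendix B). We make explicit what its proof presupposes.

- **(C1) In Case 1, the threshold is taken over $\bar S_t$,** as written above. The original formulas display $S_t$, which can have gaps below the boundary because $u^g$ need not be monotone. The original proof (Appendix A.1.2 there) uses $l(m_{x_*})\le\tau$, and so treats these gaps as filled.
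- **(C2) In Cases 1 and 3, an exact tie must not discard the optimum.** Either of two readings suffices: (a) equality in (4) counts as promising; or (b) the test (4) stays strict, as originally printed, and validity of the confidence bounds includes the strict inequality $l<f$. The original proof takes for granted that $x_*$ stays active.

Case 2 needs neither convention.

## 4 THEORETICAL RESULTS

The maximum information gain for $f$ is $\gamma^f_T=\sup_{z_1,\dots,z_T}\frac12\ln\det(I+\lambda_f^{-1}K^f_T)$. We put

$$W^f_T=\beta^f_T\sqrt{\frac{2T\gamma^f_T}{\ln(1+1/\lambda_f)}},$$

and define $\gamma^g_T$ and $W^g_T$ in the same way.

Let $\mathcal E$ be the event that $l\le f\le u$ and $l^g\le g\le u^g$ hold on all of $\mathcal D$ in every round, with $l<f$ under reading (b). The parameters $(\beta^f_t,\beta^g_t)$ are *$(1-\delta)$-valid* if $\Pr(\mathcal E)\ge1-\delta$. As in the original theorems, validity is a hypothesis; see Chowdhury and Gopalan (2017) for standard choices. Reading (b) costs little with such choices, which are valid under every sampling rule: if $k_f(z,z)>0$ everywhere, any strict increase of $\beta^f_t$ gives $l<f$.

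The following lemma and theorems are proved in Appendix A.

**Lemma 1.** *Let $\varepsilon_t=2(1+\rho)\,\mathtt{acq}_t(z_t)$. On $\mathcal E$, in each of the three cases, every candidate $z=(s,x)$ of round $t$ is safe and satisfies*

$$\tau_x-\varepsilon_t\ \le\ f(z)\ \le\ F(x)\ \le\ \tau_x+\varepsilon_t.$$

**Theorem 1.** *In the setting of Sections 2 and 3, including (C1) and (C2), let $\beta^f_t,\beta^g_t$ be non-decreasing and $(1-\delta)$-valid. In Cases 1 and 3, with probability at least $1-\delta$, for all $T$,*

$$R_T\le4(1+\rho)\big(W^f_T+W^g_T\big).$$

**Theorem 2.** *Let $\beta^f_t,\beta^g_t$ be non-decreasing and $(1-\delta)$-valid. In Case 2, with probability at least $1-\delta$, for all $T$,*

$$\max\{R'_T,R^{\mathcal X}_T\}\le4(1+\rho)\big(W^f_T+W^g_T\big).$$

For fixed $\lambda_f,\lambda_g$, the right-hand sides are

$$O\left(\Big(1+\frac{L_f}{L'_g}\Big)\Big(\beta^f_T\sqrt{T\gamma^f_T}+\beta^g_T\sqrt{T\gamma^g_T}\Big)\right).$$

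Thus Theorem 1 is the main theorem of Losalka and Scarlett (2024), and Theorem 2 contains their Theorems 2 and 3. If the $g$-term of the acquisition function is multiplied by $\rho$, all three bounds become $8(W^f_T+\rho W^g_T)$, which is their refined guarantee (Appendix A.4).

## 5 CONCLUSION

We have shown that the guarantees of M-SafeOpt follow from comparing the optimum and the query with the algorithm's own threshold. The proof uses the monotone structure only to certify actions below the boundary and to bound the gain from expansion. Other structures that bound this gain by a confidence width may admit a similar analysis.

# Appendix

## A PROOFS

We work on $\mathcal E$ throughout. Every action in $S_t$ is then safe, and by (1) so is every action in $\bar S_t$. In particular, all candidates are safe. Also $l^g(b_x)\le h$, so $\underline s^{(x)}_t\ge s^{(x)}_t$.

### A.1 Proof of Lemma 1

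**Optimism.** Every $x$, active or not, satisfies

$$F(x)\le\max\{u(m_x),\ u(b_x)+e_x\}.\tag{6}$$

To see this, take a safe $(s,x)$. If $s\le s^{(x)}_t$, then $f(s,x)\le u(m_x)$ by the choice of $m_x$ (in Case 3, by monotonicity of $f$). Otherwise, (1) gives $l^g(b_x)+L'_g(s-s^{(x)}_t)\le g(s,x)\le h$. Hence $s\le\underline s^{(x)}_t$, and (1) gives $f(s,x)\le u(b_x)+e_x$.

Now let $z=(s,x)$ be a candidate. Put $c_x=e_x$ if $x$ is promising, and $c_x=0$ otherwise. Then

$$F(x)\le u(m_x)+c_x\qquad\text{and}\qquad\tau_x\le u(z)+c_x.\tag{7}$$

If $x$ is promising, these follow from (6) and (4), because $z\in\{b_x,m_x\}$ and $u(b_x)\le u(m_x)$. If it is not, then $z=m_x$, and they follow from (6) and $u(b_x)+e_x\le\tau_x\le u(m_x)$, where the last inequality is (5).

**Width.** Let $a_t=\mathtt{acq}_t(z_t)$. The selection rule gives $u(z)-l(z)\le2a_t$. If $c_x>0$, then $b_x\in G_t$ and $s^{(x)}_t<1$. In that event, (3), (2) and the selection rule give

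$$c_x\le\rho\big(h-l^g(b_x)\big)\le\rho\big(u^g(b_x)-l^g(b_x)\big)\le2\rho a_t.\tag{8}$$

Therefore $u(z)+c_x\le l(z)+\varepsilon_t$ for every candidate $z$ at $x$, including $m_x$. Substituting this into (7) and using (5), we get

$$F(x)\le l(m_x)+\varepsilon_t\le\tau_x+\varepsilon_t,\qquad\tau_x\le l(z)+\varepsilon_t\le f(z)+\varepsilon_t.$$

Finally, $f(z)\le F(x)$ because $z$ is safe. ∎

### A.2 Proof of Theorem 1

**Bounding instantaneous regret.** Since $\tau$ is the value of $l$ at a safe action, $\tau\le f_*$. If $x_*$ were eliminated in some round, (6) and the elimination rule would give

$$f_*\le\max\{u(m_{x_*}),\ u(b_{x_*})+e_{x_*}\}\le\tau\le f_*.$$

The second inequality is strict under (C2)(a) and the third is strict under (C2)(b), a contradiction. So $m_{x_*}$ is a candidate in every round. Lemma 1, applied to $m_{x_*}$ and to $z_t$, yields

$$f_*\le\tau+\varepsilon_t\le f(z_t)+2\varepsilon_t.$$

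**Bounding cumulative regret.** For either model, Schur complements give $\det(I+K_T/\lambda)=\prod_{t\le T}(1+\sigma^2_{t-1}(z_t)/\lambda)$. By concavity, $v\ln(1+1/\lambda)\le\ln(1+v/\lambda)$ for $v\in[0,1]$. Hence

$$\sum_{t\le T}\sigma^2_{t-1}(z_t)\le\frac{2\gamma_T}{\ln(1+1/\lambda)}.$$

For $t\le T$ we have $a_t\le\beta^f_T\sigma^f_{t-1}(z_t)+\beta^g_T\sigma^g_{t-1}(z_t)$, so the Cauchy–Schwarz inequality gives

$$\sum_{t\le T}2\varepsilon_t=4(1+\rho)\sum_{t\le T}a_t\le4(1+\rho)\big(W^f_T+W^g_T\big).\tag{9}$$

This bounds $R_T$. ∎

### A.3 Proof of Theorem 2

By Lemma 1, $F(x)-f(z)\le2\varepsilon_t$ for every candidate $z$ at $x$. In Case 2, the candidates include $z_t$ and every $m_x$. Thus the $t$-th terms of $R'_T$ and $R^{\mathcal X}_T$ are at most $2\varepsilon_t$, and (9) applies. ∎

### A.4 The Refined Bounds

Suppose that $\mathtt{acq}_t=\max\{\beta^f_t\sigma^f_{t-1},\rho\beta^g_t\sigma^g_{t-1}\}$ on $G_t$. The last term of (8) becomes $2a_t$, so Lemma 1 holds with $\varepsilon_t=4a_t$. The summation now gives $\sum_{t\le T}a_t\le W^f_T+\rho W^g_T$, and each regret is at most $8(W^f_T+\rho W^g_T)$. ∎

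## B DISCUSSION

We show that neither convention can be omitted from Theorem 1. Both examples are noiseless. Each function has the form $\theta^\top\phi$, with kernel $\phi(z)^\top\phi(z')$ for a finite-dimensional feature map $\phi$. With $\Sigma=(I+\lambda^{-1}\sum_{i<t}\phi(z_i)\phi(z_i)^\top)^{-1}\preceq I$, the posterior satisfies

$$\mu_{t-1}-\theta^\top\phi=-\phi^\top\Sigma\theta,\qquad\sigma^2_{t-1}=\phi^\top\Sigma\phi.\tag{10}$$

By Cauchy–Schwarz, the error of $\mu_{t-1}$ is at most $\|\theta\|\sigma_{t-1}$. In both examples $\gamma_T=O(\log T)$ and the $\beta_t$ are bounded, so the claimed regret bound is $O(\sqrt{T\log T})$.

### B.1 Necessity of (C1)

Take a single $x$, and let

$$f(s)=s(1-s)-1,\qquad g(s)=s-1,\qquad h=0,\qquad L_f=L'_g=1.$$

Use $\phi_f=f$, $\phi_g=g$ and $\beta^f_t=\beta^g_t=2$. The confidence bounds are valid, with $l<f$. Run Case 1 with $\tau=\max_{S_t}l$, breaking acquisition ties toward larger $s$.

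Suppose that all queries so far were at $s=1$. Since $\phi_g(1)=0$, the posterior for $g$ equals the prior. Thus $u^g(s)=2(1-s)$, $S_t=\{0,1\}$, and the boundary is at $s=1$.

Because $\phi_f(0)=\phi_f(1)\ne0$, we have $\tau=l(1)<u(1)$, so the boundary belongs to $G_t$. Moreover, $\sigma^f_{t-1}$ is proportional to $|f|$, which is maximal at $s=1$. Hence $s=1$ is queried again. By induction, $R_T=T\big(f(1/2)-f(1)\big)=T/4$.

### B.2 Necessity of (C2)

We keep (C1), but combine the strict test (4) with non-strict validity. The example applies to both Case 1 and Case 3. We may ignore the normalization $k(z,z)\le1$, since replacing $(k,\lambda,\beta_t)$ by $(k/c^2,\lambda/c^2,c\beta_t)$ leaves the algorithm unchanged.

Let $\mathcal{D_X}=\{1,2,3\}$ and $h=100$, with the following features.

| | $x=1$ | $x=2$ | $x=3$ | $\theta$ | $\lambda$ |
|---|---|---|---|---|---|
| $\phi_f(s,x)$ | $(s,12s)$ | $(s,12s)$ | $(0,1)$ | $(-10,1)$ | $1/3$ |
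| $\phi_g(s,x)$ | $(s,1,6)$ | $(s,4,0)$ | $(s,0,10)$ | $(1,0,0)$ | $100$ |

Then $f(s,1)=f(s,2)=2s$, $f(s,3)=1$ and $g(s,x)=s$. We take $L_f=2$ and $L'_g=1$, so that $e_x=2(1-s^{(x)}_t)$. With $v_t=1/(3t-2)$, choose the non-decreasing parameters

$$\beta^f_1=1,\qquad\beta^f_t=\frac{10-12v_t}{\sqrt{1+144v_t}}\quad(t\ge2),$$

$$\beta^g_1=\beta^g_2=\frac h{\sqrt{18}},\qquad\beta^g_3=\frac h{\sqrt{15}},\qquad\beta^g_t=2h\quad(t\ge4).$$

We show by induction that only $x=3$ is queried. While this holds, the matrix $\Sigma$ for $f$ is $\mathrm{diag}(1,v_t)$. By (10), all confidence bounds are valid and $\beta^f_t\sigma^f_{t-1}<13$. Also, $l=f$ at $x\in\{1,2\}$ for $t\ge2$.

**Rounds 1 to 3.** If all earlier queries were $(0,3)$, then $\mu^g_{t-1}=0$, and the $g$-variances at $x=1,2,3$ are

$$s^2+1+36/t,\qquad s^2+16,\qquad s^2+100/t.$$

The three boundary values are therefore $(0,1,0)$ in rounds 1 and 2, and $(1,0,0)$ in round 3. The point $x=3$ is promising, since $u(b_3)+e_3\ge3>\tau$. Its boundary action $(0,3)$ has the largest $g$-variance among the boundary actions, and its acquisition value exceeds $h>13$. So it is queried.

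In rounds 2 and 3, $S_t$ contains an optimal action at which $l=f$, so $\tau=2$. Whichever $x\in\{1,2\}$ has boundary value $0$ then has $u(m_x)=0$ and $u(b_x)+e_x=2=\tau$. Hence $x=1$ is eliminated in round 2, and $x=2$ in round 3.

**Rounds $t\ge4$.** The second coordinate of $\phi_g$ vanishes at every query. For $x\in\{1,2\}$, this gives $\sigma^g_{t-1}\ge1$ and $u^g\ge2h-1>h$, so both boundary values are $0$. Consequently

$$\tau\le1<1-v_t+\beta^f_t\sqrt{v_t}=u(b_3).$$

Thus $x=3$ remains the only active point, and $R_T=T$.
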